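# Uniform Error Bounds for Mathematical Programs with Equilibrium Constraints and Concave Polynomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider mathematical programs with equilibrium constraints in which the equality and complementarity functions are affine, the abstract set is polyhedral and the inequality functions are concave. Such programs have a local error bound at each feasible point. We ask whether one constant serves the whole, possibly unbounded, feasible set, for all points with small residual. We prove that it does, without any constraint qualification, if the inequality functions are concave polynomials of degree at most ten. For degree twelve this is false. The same threshold holds for global error bounds of convex polynomial systems: up to degree ten, every consistent system has a Hölder bound, and a linear one under Slater's condition.

**Keywords** Mathematical program with equilibrium constraints · Pseudo-normality · Error bound · Convex polynomial · Exact penalty

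## 1 Introduction

This paper concerns error bounds for the Mathematical Program with Equilibrium Constraints (MPEC) on unbounded feasible sets. Ye and Zhang [1, Theorem 2.2] singled out the MPECs with affine equality and complementarity functions, concave inequality functions and a polyhedral abstract set. They showed that all feasible points of such a program are MPEC generalized pseudo-normal. Each feasible point therefore has a local error bound (see [1–3]). In this respect concave inequalities are as good as affine ones.

For affine data more is true. By Robinson's theorem on polyhedral multifunctions [4], a single constant bounds the distance to the feasible set in terms of the residual wherever the residual is small. This uniformity is what global exact penalization requires. We ask whether concave inequalities share it.

On bounded sets the answer is yes, by compactness; see also [5] for concave constraints in DC programming. The directional refinements of pseudo-normality in [6, 7] concern one point at a time and, as noted in [7], recover only part of Robinson's theorem. The nonlocal bounds of [8] are for piecewise affine data. We show that for polynomials the answer depends on the degree: the uniform bound holds up to degree ten and can fail in degree twelve. To our knowledge, the positive statement is new already for quadratic inequalities.

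The proof also applies to systems of convex polynomial inequalities. Consistent convex quadratic systems have a global Hölder error bound [9], and a linear one under Slater's condition [10]. In higher degree, such bounds are known for one polynomial over a polyhedron [11] and for systems that satisfy an asymptotic qualification condition [12]. They fail for a system of degree sixteen due to Shironin (see [11]). We prove that both bounds hold for all systems of degree at most ten, under the same hypotheses as in the quadratic case, and that both can fail in degree twelve.

Section 2 gives the counterexample and proves a theorem on the gradients of convex polynomials at infinity. Section 3 derives the error bounds, and Section 4 concludes.

## 2 Concave Constraints at Infinity

We study the problem

$$
\begin{aligned}
\text{(MPEC)}\quad \min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad & h(x)=0,\quad g(x)\le 0,\\
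&(G_l(x),H_l(x))\in\Omega,\quad l=1,\dots,m,
\end{aligned}
$$

where $\Omega:=\{(s,t)\in\mathbb R^2_+\mid st=0\}$. Throughout, $\mathcal X\subset\mathbb R^n$ is polyhedral, $h,G,H$ are affine and the components $g_j$ of $g$ are concave. Let $\mathcal C$ be the feasible set. As in [1], the residual is

$$
r(x):=\|h(x)\|_1+\|g^+(x)\|_1+\sum_{l=1}^m\operatorname{dist}_\Omega\big(G_l(x),H_l(x)\big).
$$

We take $\operatorname{dist}_\Omega$ in the $l_1$-norm. Other distances and unmarked norms are Euclidean, and $\operatorname{dist}_\emptyset=+\infty$. We say that the *uniform error bound* holds iff there are $\varepsilon,\kappa>0$ such that

$$
\operatorname{dist}_{\mathcal C}(x)\le\kappa\, r(x)\qquad\text{for all }x\in\mathcal X\text{ with }r(x)\le\varepsilon. \tag{1}
$$

*Example 2.1* For $y,v\in\mathbb R^2$ let

$$
P(y,v):=3\|y\|^{12}+3\|v\|^6+\|y\|^8\|v\|^2+\langle y,v\rangle^4 .
$$

Put $s=\|y\|$ and $t=\|v\|$. The second derivative of $P$ in a direction $(y',v')$ is at least

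$$
(36s^{10}+8s^6t^2)\|y'\|^2-2(16s^7t+4s^3t^3)\|y'\|\|v'\|+(18t^4+2s^8)\|v'\|^2 .
$$

This binary form has determinant $s^{10}(72s^8-240s^4t^2+520t^4)+128s^6t^6\ge0$. Hence $P$ is convex. On balls of any fixed radius about $y^k=(0,k^8)$, $v^k=(k^{20},k^{19})$ we have $\langle y,v\rangle=k^{27}+O(k^{20})$. Therefore, uniformly on these balls,

$$
\partial P/\partial y_1=(4+o(1))k^{101},\qquad\text{all other partial derivatives are }O(k^{100}). \tag{2}
$$

Consider the concave constraints

$$
z-P(y,v)\le0,\qquad y_1\le0 .
$$

Fix $\varepsilon>0$. Define $x^k$ from $(y^k,v^k)$ by changing $y_1$ to $\varepsilon$ and setting $z=P(y,v)$, so that $r(x^k)=\varepsilon$. By (2), for large $k$, a step of bounded length from $x^k$ to a point with $y_1\le0$ lowers $P$ by at least $3\varepsilon k^{101}$. It lowers $z$ by a bounded amount only, so it ends at an infeasible point. Thus $\operatorname{dist}_{\mathcal C}(x^k)\to\infty$. Since $\varepsilon$ is arbitrary, (1) fails, and so does every Hölder version of it.

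The convex system $P(y,v)-z\le0$, $-y_1\le0$ satisfies Slater's condition. Taking $y_1=-\varepsilon$, we find in the same way points of residual $\varepsilon$ that are arbitrarily far from its solution set.

*Remark 2.1* The restriction $r(x)\le\varepsilon$ is needed even for quadratic data with $m=0$. For the system $x_1=0$, $x_2-x_1^2\le0$, the point $(k,k^2)$ has residual $k$ and distance at least $k^2$ from $\mathcal C$.

Outside the polynomial class, (1) fails for the single inequality $g(x)=1-x_1-\|x\|\le0$ in $\mathbb R^2$. Indeed, $\{g=\varepsilon\}$ is a parabola for $0<\varepsilon<1$, and $\|\nabla g(x)\|^2=2(1-g(x))/\|x\|$ tends to zero as $x$ goes to infinity within bounded distance of it.

In Example 2.1 the normalized gradients converge to a vector that is orthogonal to all the points $(y^k,v^k)$. Theorem 2.1 will show that this cannot happen below degree twelve. We prepare its proof with three lemmas.

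Let $P$ be a convex polynomial of degree at most ten with $P(0)=0$ and $\nabla P(0)=0$, so that $P\ge0$. For $i=0,2,\dots,10$, let $L_i$ be the set of $x$ for which $\tau\mapsto P(\tau x)$ has degree at most $i$. The inequality

$$
0\le P(x+x')\le\tfrac12P(2x)+\tfrac12P(2x')
$$

shows that each $L_i$ is a subspace and that $P$ is constant along its zero set $L_0$. A local analogue of this flag of subspaces is used in [13].

For $i\in\{2,4,6,8,10\}$, let the *block* $V_i$ be the orthogonal complement of $L_{i-2}$ in $L_i$, and let $x_i$ be the projection of $x$ onto $V_i$. Write

$$
P=\sum_{\alpha\in\mathcal A}P_\alpha,\qquad \alpha=(\alpha_{10},\alpha_8,\alpha_6,\alpha_4,\alpha_2)=:(a,b,c,d,e),
$$

where $P_\alpha\not\equiv0$ is homogeneous of degree $\alpha_i$ in $x_i$. Every $\alpha\in\mathcal A$ has total degree $|\alpha|\ge2$. The part $Q_i$ of degree $i$ of $P|_{V_i}$ is positive on $V_i\setminus\{0\}$.

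The first lemma adapts to convexity the Newton polytope argument for nonnegative forms [14].

**Lemma 2.1** *Let $I\subset\{2,4,6,8,10\}$ and $\mathcal A_I:=\{\alpha\in\mathcal A\mid\sum_{i\in I}\alpha_i\ge2\}$. Every vertex $\alpha$ of the convex hull of $\mathcal A_I$ has even entries, and exactly one $\alpha_i$ with $i\in I$ is nonzero.*

*Proof* The polynomial $\tilde P:=\sum_{\beta\in\mathcal A_I}P_\beta$ differs from $P$ by a function that is affine in $x_I:=(x_i)_{i\in I}$. So $\tilde P$ is convex in $x_I$. Choose $\lambda$ such that $\alpha$ is the only maximizer of $\langle\lambda,\cdot\rangle$ on $\mathcal A_I$. Then

$$
P_\alpha(x)=\lim_{\tau\to\infty}\tau^{-\langle\lambda,\alpha\rangle}\tilde P\Big(\sum_i\tau^{\lambda_i}x_i\Big)
$$

is convex in $x_I$. Its value and its $x_I$-gradient vanish at $x_I=0$, so $P_\alpha\ge0$. Replacing $x_i$ by $-x_i$ shows that each $\alpha_i$ is even.

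If two entries indexed by $I$ were nonzero, $P_\alpha$ would vanish whenever $x_I$ lies in a single block. Convexity would then give $P_\alpha\le0$, and hence $P_\alpha\equiv0$. □

Put $A:=a+b$. Call $\alpha$ *exceptional* if $c=e=0$ and $(A,d)$ is $(6,1)$ or $(4,2)$. Give the variables in $V_i$ the weight $1/(i-1)$. The largest weight of a first derivative of $P_\alpha$ is

$$
\omega(\alpha):=\sum_i\frac{\alpha_i}{i-1}-\frac1{i^*-1},\qquad i^*:=\max\{i\mid\alpha_i>0\}.
$$

**Lemma 2.2** *If $\alpha\in\mathcal A$ is not exceptional, then $\omega(\alpha)\le1$.*

*Proof* Lemma 2.1, applied with all five blocks, gives

$$
12a+15b+20c+30d+60e\le120\qquad\text{for all }\alpha\in\mathcal A. \tag{3}
$$

Apart from $(0,0,0,0,2)$, the even solutions of (3) have $e=0$ and are as follows.

| $(c,d)$ | $(a,b)$ |
|---|---|
| $(0,0)$ | $A\le8$, or $(10,0)$ |
| $(2,0)$ | $A\le4$, or $(6,0)$, or $(4,2)$ |
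| $(4,0)$ | $A\le2$ |
| $(0,2)$ | $A\le4$ |
| $(6,0)$, $(2,2)$, $(0,4)$ | $A=0$ |

Take $I=\{6,8\}$ in Lemma 2.1. All vertices satisfy $A+c\le8$. Those with $A+c=8$ have $c=0$, except possibly $(6,0,2,0,0)$. Thus $(4,2,2,0,0)$ is not in their convex hull, and hence not in $\mathcal A$. We delete it from the table.

The choices $I=\{6,8\}$, $\{8,10\}$, $\{6\}$ and $\{4,8\}$ now give, for all $\alpha\in\mathcal A$,

$$
b+c\ge2\ \Longrightarrow\ A+c\le8, \tag{4}
$$

$$
A\ge2\ \Longrightarrow\ c+2d\le4\ \text{ and }\ A+2c+3d\le10, \tag{5}
$$

$$
c\ge2\ \Longrightarrow\ 2a+3b+3c+6d\le18, \tag{6}
$$

$$
b+d\ge2\ \Longrightarrow\ 2A+3c+4d\le16. \tag{7}
$$

The choice $I=\{4,6,8,10\}$ shows that $A+c+d\ge2$ forces $e=0$.

The assertion is clear if $|\alpha|=2$. So let $|\alpha|\ge3$. Then $e=0$, by the last observation and (3). In units of $1/315$, the weights of $V_{10},V_8,V_6,V_4$ are $35,45,63,105$. We must show that $w:=315\,\omega(\alpha)\le315$.

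*Case 1: $c\ge2$.* By (6),

$$
35a+45b+63c+105d\le315+10.5\,c .
$$

If $A=0$, we subtract $63$ and use $c\le6$. If $A\ge1$ and $c\le3$, we subtract at least $35$. If $A\ge1$ and $c\ge4$, then (6) gives $d=0$ and $c\le5$. For $A=1$ this yields $w=63c\le315$. For $A\ge2$, (5) gives $c=4$ and $A=2$, so $w\le297$.

*Case 2: $c\le1$ and $b+d\ge2$.* If $A\le1$, then (7) gives $|\alpha|\le4$, so $w\le3\cdot105$. Let $A\ge2$. Then $w\le45(A-1)+63c+105d$, and we use (5) and (7).

- If $c=1$, then $d\le1$ and $A\le6-2d$, so $w\le288+15d\le303$.
- If $c=0$, then $d\le2$ and $A\le8-2d$. When $A<8-2d$, we get $w\le270+15d\le300$. When $A=8-2d$, we have $d=0$ because $\alpha$ is not exceptional, so $w\le315$.

*Case 3: $c\le1$ and $b+d\le1$.* Here $a\ge1$ and $w=35(a-1)+45b+63c+105d$. Inequalities (3) and (4) give the following bounds.

| $(b,c,d)$ | $(0,0,0)$ | $(1,0,0)$ | $(0,1,0)$ | $(0,0,1)$ | $(1,1,0)$ | $(0,1,1)$ |
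|---|---|---|---|---|---|---|
| $a\le$ | 10 | 8 | 8 | 7 | 6 | 5 |
| $w\le$ | 315 | 290 | 308 | 315 | 283 | 308 |

This exhausts the cases. □

Let $Y:=V_8\oplus V_{10}$. The exceptional terms of $P$ add up to $R(y,v)+S(y,v)$, where $y\in Y$ and $v\in V_4$. Here $R$ is sextic in $y$ and linear in $v$, while $S$ is quartic in $y$ and quadratic in $v$. Let $S(y;v,v')$ be the symmetric bilinear form in $(v,v')$ with $S(y;v,v)=S(y,v)$. We write $\partial_w$ for the derivative in a direction $w\in Y$.

**Lemma 2.3** *For each $v\in V_4$, the form $S(\cdot,v)$ is convex and nonnegative, and its zero set is a subspace along which it is constant. If $w\in V_8$ and $S(w,v)=0$, then*

$$
\partial_w^2S(\cdot\,;v,v')\equiv0\quad\text{for all }v'\in V_4,\qquad \partial_w^2R(\cdot,v)\equiv0 .
$$

*Proof* Let $w\in Y$. By (5),

$$
0\le\partial_w^2P(y+\tau v)=B_0(y)+\tau B_1(y)+\tau^2B_2(y),\qquad \deg B_2\le2 .
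$$

Hence $B_2\ge0$, and so its quadratic part $\partial_w^2S(y,v)$ is nonnegative. Thus $S(\cdot,v)$ is convex. The rest of the first assertion follows as it did for $P$ and $L_0$.

Now let $w\in V_8$ and $S(w,v)=0$. For each $y$, the quadratic form $\partial_w^2S(y,\cdot)$ is positive semidefinite and vanishes at $v$. So $v$ lies in its kernel, which is the first identity.

Moreover, $B_2$ is now nonnegative and affine, hence constant. By (4), $\deg B_0\le6$. The inequality $B_1^2\le4B_0B_2$ then gives $\deg B_1\le3$. Therefore the quartic part $\partial_w^2R(\cdot,v)$ of $B_1$ vanishes. □

**Theorem 2.1** *Let $P$ be a convex polynomial on $\mathbb R^n$ of degree at most ten. If $\|\nabla P(x^k)\|\to\infty$ and $\nabla P(x^k)/\|\nabla P(x^k)\|\to u$, then $\langle u,x^k\rangle\to+\infty$.*

*Proof* After subtracting an affine function, we may use the notation above. It suffices to find a subsequence and numbers $T_k>0$ such that

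$$
\nabla P(x^k)/T_k\to\bar u\qquad\text{and}\qquad\langle\bar u,x^k\rangle\to+\infty. \tag{8}
$$

Indeed, $\bar u$ is then a positive multiple of $u$, and the argument applies to every subsequence of $\{x^k\}$. We pass to subsequences freely and suppress the index $k$.

*Step 1: choice of scales.* There are fixed orthonormal vectors $v_1,\dots,v_N\in V_4$, with $N\ge0$, such that

$$
x_4=\sum_{j=1}^Nt_jv_j,\qquad t_j>0,\qquad t_{j+1}/t_j\to0 .
$$

To obtain them, take $v_1=\lim x_4/\|x_4\|$ and $t_1=\langle x_4,v_1\rangle$, and repeat with $x_4-t_1v_1$ until the remainder vanishes. By Lemma 2.3, the sets

$$
W_j:=\{w\in V_8\mid S(w,v_1)=\dots=S(w,v_j)=0\},\qquad W_0:=V_8,
$$

are nested subspaces. For $1\le j\le N$, let $Y_j$ be the orthogonal complement of $W_j$ in $W_{j-1}$. Put $Y_0:=V_{10}$, $Y_{N+1}:=W_N$ and $t_{N+1}:=0$. Let $y_j$ be the projection of $x$ onto $Y_j$, and define

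$$
T:=\max\Big\{\|x_2\|,\ \|x_4\|^3,\ \|x_6\|^5,\ \|y_0\|^9,\ \max_{j\ge1}\|y_j\|^7,\ \max_{j\ge1}t_j^2\|y_j\|^3\Big\}.
$$

Since $\|\nabla P(x)\|\to\infty$, we have $T\to\infty$. Put $t_0:=T^{1/3}$ and

$$
s_j:=\min\{T^{1/7},(T/t_j^2)^{1/3}\},\qquad j=0,\dots,N+1,
$$

where $T/0=\infty$. For large $k$,

$$
t_0\ge\dots\ge t_{N+1},\qquad T^{1/9}=s_0\le\dots\le s_{N+1}=T^{1/7},\qquad t_js_j^{3/2}\le T^{1/2}. \tag{9}
$$

The vectors $x_i/T^{1/(i-1)}$ for $i=2,4,6$ and the vectors $y_j/s_j$ have norm at most one, and one of them has norm one. We may assume that they converge to $\xi_i$ and $\eta_j$, which are not all zero. We may also assume that all ratios $s_j/s_l$ converge in $[0,\infty]$.

*Step 2: the rescaled gradient is bounded.* Put $\hat x:=x_2+x_4+x_6$. For $z=\sum_jz_j$ with $z_j\in Y_j$, let

$$
\Gamma^k(z):=T^{-1}\nabla_YP\Big(\hat x+\sum_js_jz_j\Big).
$$

We claim that the polynomial maps $\Gamma^k$ have bounded coefficients. For the non-exceptional terms this follows from Lemma 2.2, since all variables in $V_i$ are of size $O(T^{1/(i-1)})$.

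Consider a monomial of $t_jt_lS(y;v_j,v_l)$ with $j\le l$. Let its variables belong to $Y_{j_1},\dots,Y_{j_4}$, where $j_1\le\dots\le j_4$. By Lemma 2.3, at most one of them belongs to $W_j$, so $j_3\le j$. For $w\in W_l$, the semidefinite form $S(w,\cdot)$ vanishes on the span of $v_1,\dots,v_l$. By Lemma 2.3 and polarization, $S(\cdot\,;v_j,v_l)$ is therefore constant along $W_l$, so $j_4\le l$. By (9), each first derivative of the monomial contributes to $T\Gamma^k$ a coefficient of order at most

$$
t_{j_3}t_{j_4}s_{j_2}s_{j_3}s_{j_4}\le\big(t_{j_3}s_{j_3}^{3/2}\big)\big(t_{j_4}s_{j_4}^{3/2}\big)\le T .
$$

Likewise, a monomial of $t_jR(y,v_j)$ has at most one variable in $W_j$. Its first derivatives contribute coefficients of order at most

$$
t_js_j^4T^{1/7}\le T^{1/2}s_j^{5/2}T^{1/7}\le T .
$$

This proves the claim, and we may assume that $\Gamma^k\to\Gamma$ coefficientwise.

Next, differentiate a term $P_\alpha$ with respect to $V_i$, where $i\in\{2,4,6\}$. If $\alpha$ is exceptional, the result has weight at most $\max\{6/7,\,4/7+1/3\}<1$. Otherwise its weight is at most one, and it is less than one unless $i=i^*$.

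Hence we may assume that $\nabla P(x)/T\to\bar u$, where $\bar u\perp L_0$ and $\bar u_Y=\Gamma(\eta)$ with $\eta=\sum_j\eta_j$. Moreover, for $i\in\{2,4,6\}$,

$$
\bar u_{V_i}=\nabla Q_i(\xi_i)\qquad\text{if }\xi_{i'}=0\text{ for all }i'<i. \tag{10}
$$

*Step 3: some $\xi_i$ is nonzero.* Let $i$ be the least such index. By (10), $\bar u$ vanishes on the blocks of lower degree. The components of $x$ in the blocks of higher degree are $o(T^{1/(i-1)})$. Therefore

$$
\langle\bar u,x\rangle/T^{1/(i-1)}\to\langle\nabla Q_i(\xi_i),\xi_i\rangle=i\,Q_i(\xi_i)>0,
$$

and (8) holds.

*Step 4: $\xi_2=\xi_4=\xi_6=0$.* Now $\bar u\in Y$ by (10), and $\Gamma(0)=0$ by Lemma 2.2. Also $t_1/t_0\to0$, so $s_0/s_1\to0$. Let $\Gamma_l$ denote the $Y_l$-component of $\Gamma$. Symmetry of the Hessian gives

$$
\frac{\partial\Gamma^k_l}{\partial z_{l'}}=\frac{s_{l'}}{s_l}\Big(\frac{\partial\Gamma^k_{l'}}{\partial z_l}\Big)^{\top}.
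$$

So $\Gamma_l$ does not depend on $z_{l'}$ when $s_{l'}/s_l\to0$.

Let $j$ be the largest index with $\eta_j\ne0$. If $s_l/s_j\to\infty$, then $\Gamma_l(\eta)=\Gamma_l(0)=0$. Let $Z$ be the sum of those $Y_l$ for which $s_l/s_j$ has a finite positive limit. Let $x_Z$ be the projection of $x$ onto $Z$, and put $\zeta:=\lim x_Z/s_j\ne0$. By Step 2, the convex polynomials

$$
\Phi^k(z):=\frac{P(\hat x+s_jz)-P(\hat x)}{Ts_j},\qquad z\in Z,
$$

converge to a convex polynomial $\Phi$ with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. The $Z$-component of $\Gamma$ does not depend on the variables of smaller scale, so $\nabla\Phi(\zeta)=\bar u_Z$. Consequently,

$$
\langle\bar u,x\rangle/s_j\to\langle\nabla\Phi(\zeta),\zeta\rangle\ge\Phi(\zeta).
$$

Since $s_j\to\infty$, it remains to show that $\Phi(\zeta)>0$. Otherwise $\Phi$ vanishes on the segment $[0,\zeta]$, and so every homogeneous part of $\Phi$ vanishes at $\zeta$. This is impossible in each of the following cases.

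- If $j=0$, then $Z=V_{10}$, and by (3) the part of $\Phi$ of degree ten is $Q_{10}$.
- If $j\ge1$ and $s_j/T^{1/7}\to\sigma>0$, then $Z\subset V_8$, and by (3) the part of degree eight is $\sigma^7Q_8$.
- If $j\ge1$ and $s_j/T^{1/7}\to0$, then $j\le N$, $s_j^3=T/t_j^2$ and $Z=Y_j$. By Lemma 2.2, the non-exceptional quartic terms of $\Phi^k$ are $O((s_j/T^{1/7})^3)$ and vanish in the limit. The exceptional quartic term is $S(z,x_4/t_j)$. It tends to $S(z,v_j)$, because $v_1,\dots,v_{j-1}$ lie in the kernel of $S(z,\cdot)$. Finally, $S(\zeta,v_j)>0$ since $\zeta\in W_{j-1}\setminus W_j$.

This proves (8). □

## 3 Uniform Error Bound

The proof of [1, Theorem 2.2] rests on the fact that a critical point of a nonnegative combination of concave functions is a global maximizer. Theorem 2.1 lets us use this fact along unbounded sequences.

**Lemma 3.1** *Let $c_j$, $j\in J$, be finitely many concave polynomials of degree at most ten. Suppose that points $x^k$ and unit vectors $\mu^k\ge0$ satisfy*

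$$
c_j(x^k)\to0\quad(j\in J),\qquad\sum_{j\in J}\mu_j^k\nabla c_j(x^k)\to0 .
$$

*Then there is a nonzero $\nu\ge0$ such that $\sum_{j\in J}\nu_jc_j\le0$ on $\mathbb R^n$.*

*Proof* Passing to a subsequence, write $J=J_1\cup J_2$ so that $\nabla c_j(x^k)$ is bounded for $j\in J_1$, while for $j\in J_2$ its norm tends to infinity and its direction converges to some $u_j$. By Theorem 2.1, $\langle u_j,x^k\rangle\to-\infty$ for $j\in J_2$.

Let $j\in J_1$. Write $c_j=\ell-P$, where $\ell$ is affine, $P(0)=0$ and $\nabla P(0)=0$. We claim that the projections $y^k$ of $x^k$ onto $L_0^\perp$ are bounded. Otherwise, along a subsequence, $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to w\notin L_0$. For every $\tau>0$, convexity then gives

$$
\liminf\|\nabla P(x^k)\|\ge\liminf P(y^k)/\|y^k\|\ge P(\tau w)/\tau .
$$

The right-hand side is unbounded in $\tau$, a contradiction.

Since $c_j(x^k)\to0$, the values $\ell(x^k)$ are bounded too. Thus $\langle w,x^k\rangle$ is bounded for each $w\in M_j:=L_0^\perp+\mathbb R\nabla\ell$, and $c_j$ is constant along $M_j^\perp$. We may therefore assume that the projections of $x^k$ onto $M:=\sum_{j\in J_1}M_j$ converge to a point $\bar x$. For $j\in J_1$ we obtain

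$$
c_j(\bar x)=0,\qquad\nabla c_j(x^k)\to\nabla c_j(\bar x)\in M .
$$

Put $\nu_j^k:=\mu_j^k$ for $j\in J_1$ and $\nu_j^k:=\mu_j^k\|\nabla c_j(x^k)\|$ for $j\in J_2$. Then $\|\nu^k\|\ge1$ for large $k$, so a cluster point $\nu$ of $\nu^k/\|\nu^k\|$ satisfies

$$
\sum_{j\in J_1}\nu_j\nabla c_j(\bar x)+\sum_{j\in J_2}\nu_ju_j=0 .
$$

Take the inner product with $x^k$. The first sum stays bounded, so $\nu_j=0$ for all $j\in J_2$. Hence $\bar x$ is a critical point of the concave function $\sum_j\nu_jc_j$, with value zero. □

**Theorem 3.1** *Let $h,G,H$ be affine and let $\mathcal X$ be polyhedral. Suppose that each $g_j$ is a concave polynomial of degree at most ten, or the minimum of finitely many such polynomials. Then the uniform error bound (1) holds. The statement is false with twelve in place of ten.*

*Proof* The last assertion is Example 2.1. For the first, we split the problem into branches, as in [4]. For each $l$ choose which of $G_l,H_l$ is to vanish, and for each $j$ choose one of the polynomials that define $g_j$. Together with the remaining constraints and the inequalities that define $\mathcal X$, each choice gives a system $c(x)\le0$ of concave polynomial inequalities of degree at most ten.

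The set $\mathcal C$ is the union of the solution sets of these finitely many systems. For $x\in\mathcal X$, the residual $r(x)$ is the least of the numbers $\|c^+(x)\|_1$. So it suffices to prove the bound for one system, with solution set $F$ and residual $\rho:=\|c^+\|$.

Suppose that it fails. Then there are points $z^k$ with

$$
\rho(z^k)\le1/k,\qquad\operatorname{dist}_F(z^k)>k\rho(z^k).
$$

Let $x^k$ minimize $\rho(x)+\|x-z^k\|/k$ over $\mathbb R^n$. Then $\rho(x^k)\le1/k$ and $\|x^k-z^k\|\le k\rho(z^k)$, so $x^k\notin F$. Hence $\rho$ is differentiable at $x^k$, and $\|\nabla\rho(x^k)\|\le1/k$.

We may assume that $J:=\{j\mid c_j(x^k)>0\}$ does not depend on $k$. Lemma 3.1 applies with $\mu_j^k=c_j(x^k)/\rho(x^k)$. It gives a nonzero $\nu\ge0$ with $\sum_{j\in J}\nu_jc_j(x^k)\le0$, contrary to the definition of $J$. □

In particular, if the constraint functions are shifted by a sufficiently small vector $u$, the whole perturbed feasible set lies within distance $\kappa\|u\|_1$ of $\mathcal C$. This is the conclusion of Robinson's theorem. We also obtain a global exact penalty for nonsmooth objectives.

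**Corollary 3.1** *Under the assumptions of Theorem 3.1, let $\mathcal C\ne\emptyset$, and let $f$ be globally Lipschitz and bounded below on $\mathcal X$. For all large $M$, the function $f+Mr$ on $\mathcal X$ and the function $f$ on $\mathcal C$ have the same infimum and the same global minimizers.*

*Proof* Let $L$ be a Lipschitz constant of $f$ and let $f^*:=\inf_{\mathcal C}f$. Take $M>L\kappa$ with $M\varepsilon>f^*-\inf_{\mathcal X}f$. Let $x\in\mathcal X\setminus\mathcal C$. If $r(x)\le\varepsilon$, then $f(x)\ge f^*-L\kappa r(x)$ by (1). If $r(x)>\varepsilon$, then $f(x)+Mr(x)\ge\inf_{\mathcal X}f+M\varepsilon$. In both cases $f(x)+Mr(x)>f^*$. □

In Example 2.1 no value of $M$ works for $f=-\min\{1,\operatorname{dist}_{\mathcal C}\}$. So the degree restriction is sharp here as well. We end with the application to convex systems.

**Theorem 3.2** *Let $\varphi_1,\dots,\varphi_q$ be convex polynomials of degree at most ten such that $D:=\{x\mid\varphi(x)\le0\}$ is nonempty. Put $\rho:=\|\varphi^+\|$.*

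(a) *If some point of $D$ satisfies all non-affine inequalities strictly, then there is $\kappa>0$ such that $\operatorname{dist}_D\le\kappa\rho$ on $\mathbb R^n$.*

(b) *In general, there are $\kappa>0$ and $\theta\in(0,1]$ such that $\operatorname{dist}_D\le\kappa(\rho+\rho^\theta)$ on $\mathbb R^n$.*

*Both statements are false with twelve in place of ten.*

*Proof* The last assertion is again Example 2.1.

(a) We claim that there is $\sigma>0$ such that

$$
\Big\|\sum_{j\in J}\mu_j\nabla\varphi_j(x)\Big\|\ge\sigma\|\mu\|
$$

whenever $\mu\ge0$ and the $\varphi_j$, $j\in J$, vanish at $x$ with linearly independent gradients. If not, Lemma 3.1 applied to $-\varphi$ gives such a set $J$ and a nonzero $\nu\ge0$ with $\sum_{j\in J}\nu_j\varphi_j\ge0$ on $\mathbb R^n$. Evaluation at the given point of $D$ shows that only affine functions occur in this sum. The sum is then constant, which contradicts linear independence.

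Let $x\notin D$, and let $\bar x$ be its projection onto $D$. The Kuhn–Tucker theorem [15, Sect. 28] and Carathéodory's theorem give $x-\bar x=\sum_{j\in J}\mu_j\nabla\varphi_j(\bar x)$, with $J$ and $\mu$ as in the claim at $\bar x$. By convexity,

$$
\|x-\bar x\|^2\le\sum_{j\in J}\mu_j\varphi_j(x)\le\sigma^{-1}\|x-\bar x\|\,\rho(x).
$$

(b) Describe the affine hull of $D$ by finitely many affine inequalities $\ell_i\le0$, with each $\ell_i$ vanishing on $D$. A polynomial that vanishes on $D$ vanishes on its affine hull. So we may replace all $\varphi_j$ that vanish on $D$ by the $\ell_i$ without changing $D$. The remaining $\varphi_j$ are negative at a common point of $D$, by convexity. Part (a) gives

$$
\operatorname{dist}_D\le\kappa\Big(\rho+\sum_i\ell_i^+\Big).
$$

Fix $i$ and put $\psi(s):=\sup\{\ell_i(x)\mid\varphi_j(x)\le s\text{ for all }j\}$ for $s\ge0$. This function is nondecreasing, concave and semialgebraic, with $\psi(0)=0$ and $\ell_i^+\le\psi\circ\rho$.

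Suppose that $\lim_{s\downarrow0}\psi(s)>\delta>0$. Then the infimum of $s$ subject to $s\ge0$, $\ell_i(x)\ge\delta$ and $\varphi_j(x)\le s$ for all $j$ is zero. By [16], a convex polynomial that is bounded below on the nonempty solution set of finitely many convex polynomial inequalities attains its infimum there. This yields $x\in D$ with $\ell_i(x)\ge\delta$, which is impossible.

Hence $\psi(s)\to0$ as $s\downarrow0$. Being semialgebraic, $\psi$ is $O(s^\theta)$ near zero for some $\theta\in(0,1]$. Since $\psi(s)/s$ is nonincreasing, $\psi(s)=O(s+s^\theta)$ on $[0,\infty)$. Taking the least $\theta$ over $i$ proves (b). □

## 4 Conclusions

For MPECs with affine equality and complementarity functions and a polyhedral abstract set, the local error bound extends uniformly to the whole feasible set when the inequalities are concave polynomials of degree at most ten. In degree twelve, points with arbitrarily small residual can be arbitrarily far from the feasible set. The same threshold governs global error bounds for convex polynomial systems. Since there are no convex polynomials of degree eleven, the threshold is exact. Our proofs give no explicit values for the constants or for the Hölder exponent.
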